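# Lower bounds on the asymptotic cost of knowledge of causal influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansanelli et al. introduced a resource theory of probability distributions over functions and showed that three monotones decide single-copy convertibility between bit-to-bit resources. We ask how much can be gained by processing many copies together, with vanishing total variation error between distributions over functions. Call a conversion lossless if it asymptotically preserves the total expected logarithm of the image size. We prove that, between nonfree bit-to-bit resources, a lossless conversion exists if and only if a single-copy conversion does. The loss is at least a source-dependent constant times the distance from the target to the single-copy polytope, and this is tight up to the constant for every signalling source. The same bounds hold, with a suitable polytope, for full-support sources on any finite alphabets. It follows that two nonfree resources that are both bit-to-bit, or both of full support, are reversibly interconvertible only if they are already equivalent. For non-signalling sources whose outputs on distinct inputs have maximal correlation below one, we show that it is optimal to make each target copy from its own batch of source copies. This yields exact conversion costs.

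## 1 Introduction

A causal mechanism specifies the value that an effect would take for each value of its cause. Uncertainty about a mechanism is therefore a probability distribution over functions, which carries more information than the stochastic map it induces. Ansanelli et al. [1] made these distributions the objects of a resource theory, whose free operations are pre- and post-processings coordinated by shared randomness. Their central result is that three monotones characterize the order of bit-to-bit resources, and that none of the three can be omitted.

That result concerns a single copy. For stochastic maps, single-copy distinctions disappear under block coding: with shared randomness, any two channels of positive capacity are reversibly interconvertible [2, 3]. One might hope for a similar improvement here. The natural counterpart of capacity is the expected logarithm of the image size, which we denote by $L$. For bits it is the probability of causal connection, the first of the three monotones.

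In this work we bound what block coding can achieve. We first consider non-signalling sources, which Shannon theory regards as worthless. If such a source is noisy, in a sense defined below, we prove for every finite target that an optimal protocol builds each target copy separately (Theorem 2). The resulting costs have features with no counterpart in Shannon theory. In one family the cost has infinitely many corners, and in another it is the number of binary digits of a parameter.

We then ask which conversions lose none of $L$. For nonfree bit-to-bit resources, signalling or not, they are exactly the conversions allowed by the three monotones of Ref. [1]. Every other conversion loses an amount at least linear in its distance from the allowed set (Theorem 4). The bound extends to full-support sources on arbitrary finite alphabets. An example with a three-valued output shows that it does not extend to all sources.

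### 1.1 Motivation: trading one stock of devices for another

Suppose that Alice and Bob are connected by many independent devices. Each applies the identity $\mathtt I$, the flip $\mathtt F$, or one of the resets $\mathtt R_0,\mathtt R_1$ to a bit, according to the distribution

$$\mathsf S_b=\tfrac b2\big([\mathtt I]+[\mathtt F]\big)+\tfrac{1-b}2\big([\mathtt R_0]+[\mathtt R_1]\big).$$

Bob's output is uniform whatever Alice does, but it depends causally on her input with probability $b$.

To turn $\mathsf S_{3/8}$ into $\mathsf S_{1/4}$, they use a device with probability $2/3$, and otherwise Bob outputs a fair coin. This consumes $2/3$ of a device per output and conserves the expected number of causal connections.

The same accounting suggests that the reverse conversion should cost $3/2$ devices per output. A simple protocol uses two: Alice sends her bit through both, and Bob takes the parity. We will see that no block code does better. A round trip therefore returns only three quarters of the original stock.

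## 2 Preliminaries

### 2.1 Knowledge of causal influence

All alphabets are finite, and logarithms are in base two. A *resource* $P$ is the law of a random function $F:X\to Y$. We write $[f]$ for the point distribution at $f$, and $\sigma\circ P\circ\tau$ for the law of $\sigma\circ F\circ\tau$. A *free operation* is a convex combination of maps $P\mapsto\sigma\circ P\circ\tau$. We write $P\to Q$ if some free operation takes $P$ to $Q$.

A resource is *free* if it is supported on constant functions. It has *full support* if every function has positive probability. It is *non-signalling* if the law of $F(x)$ does not depend on $x$, and *signalling* otherwise.

The resource $P^{\otimes n}$ is the law of $F_1\times\dots\times F_n$ with independent factors. For $n=0$ it is the unique resource on one-element alphabets. Put

$$r(f)=\log|\operatorname{Im}f|,\qquad L(P)=\sum_f P(f)\,r(f).$$

Then $L$ is affine, additive under $\otimes$, and nonincreasing under free operations. It vanishes exactly on free resources.

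For a nonfree bit-to-bit resource, the monotones of Ref. [1] are

$$M_\beta=P(\mathtt I)+P(\mathtt F)=L(P),\qquad M_{|\alpha|}=\frac{|P(\mathtt I)-P(\mathtt F)|}{M_\beta},\qquad M_{|\gamma|,\beta}=\frac{M_\beta}{M_\beta+2\min\{P(\mathtt R_0),P(\mathtt R_1)\}}.$$

We use two facts from that work. First, the bit-to-bit resources $Q$ with $P\to Q$ form the convex hull of $[\mathtt R_0]$, $[\mathtt R_1]$ and the four resources $\sigma\circ P\circ\tau$ with $\sigma,\tau$ bijective. Second, a nonfree $Q$ lies in this polytope if and only if none of the three monotones is larger on $Q$ than on $P$.

### 2.2 Asymptotic conversion

Throughout, the source $P$ is a nonfree resource from $X$ to $Y$. The target $Q$ is a resource from $A$ to $B$, with $q=|A|\ge2$. Let $d$ denote total variation distance between distributions over functions.

A ratio $\lambda$ is *achievable* if there are integers $n_m$ and free operations $\Gamma_m$ such that

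$$n_m/m\to\lambda,\qquad d\big(\Gamma_m(P^{\otimes n_m}),Q^{\otimes m}\big)\to0\qquad(m\to\infty).$$

The *cost* $C(P\to Q)$ is the infimum of the achievable ratios. We compare it with the *uncoded cost*

$$C_1(P\to Q)=\inf\Big\{\sum_{k\ge0}kp_k:\ Q=\sum_{k\ge0}p_kQ^{(k)},\ \ P^{\otimes k}\to Q^{(k)}\Big\},\tag{1}$$

where $(p_k)$ is a probability distribution. This is the expected number of source copies needed to make one target copy exactly. The infimum of the empty set is $\infty$.

### 2.3 Codes

A *code* is a pair of maps $g:A^m\to X^n$ and $h:Y^n\to B^m$. Given a code, let $F\sim P^{\otimes n}$ and $\Phi=h\circ F\circ g$.

Call $F$ *good* if $\Phi$ is a product $\Phi_1\times\dots\times\Phi_m$ of functions from $A$ to $B$. If $F$ is not good, define every $\Phi_j$ to be a fixed constant function. Let $Q_j$ be the law of $\Phi_j$, and put

$$\epsilon=\Pr[F\text{ is not good}],\qquad w=nL(P)-\sum_jL(Q_j).$$

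We have $w\ge0$, because $\sum_jr(\Phi_j)\le r(F)$ for every $F$.

A free operation is a random code. Suppose that it takes $P^{\otimes n}$ to within distance $\delta$ of $Q^{\otimes m}$, and let $\bar Q=\mathbb E\,\frac1m\sum_jQ_j$, with the expectation taken over the code. Goodness and $\Phi_j$ are both determined by $\Phi$, so

$$\mathbb E\,\epsilon\le\delta,\qquad d(\bar Q,Q)\le\delta,\qquad \mathbb E\,w=nL(P)-mL(\bar Q).\tag{2}$$

We prove each lower bound for a single code and then average it using Eq. (2).

**Lemma 1.** $L(Q)/L(P)\le C(P\to Q)\le C_1(P\to Q)$.

*Proof.* The first inequality follows from $w\ge0$ and Eq. (2).

For the second, take a decomposition in Eq. (1) with finite mean $\bar k$, and fix $\xi>0$. Draw $k_1,\dots,k_m$ independently from $(p_k)$. In position $j$, make $Q^{(k_j)}$ from $k_j$ fresh copies. The result has law $Q^{\otimes m}$. By the law of large numbers, $\lceil(\bar k+\xi)m\rceil$ copies suffice with probability tending to one. ∎

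## 3 Conversion from noisy non-signalling resources

### 3.1 The cost equals the uncoded cost

Call a non-signalling resource *noisy* if there is $\rho<1$ such that, for all $x\ne x'$, the maximal correlation [4] of $F(x)$ and $F(x')$ is at most $\rho$. Explicitly, if $\mu$ is the common law of the $F(x)$, we require

$$\big|\mathbb E\,\phi(F(x))\,\psi(F(x'))\big|\le\rho\,\|\phi\|\,\|\psi\|$$

for all mean-zero $\phi,\psi\in L^2(\mu)$.

By compactness and the equality case of Cauchy–Schwarz, this fails only if, for some $x\neq x'$, a nonconstant function of $F(x)$ almost surely equals a function of $F(x')$. Hence every non-signalling resource of full support is noisy. So is every non-signalling bit-to-bit resource with $0<M_\beta<1$.

**Theorem 2.** *If $P$ is nonfree, non-signalling and noisy, then $C(P\to Q)=C_1(P\to Q)$ for every target $Q$.*

*Proof.* Fix a code, and let $V$ be uniform on $A^m$ and independent of $F$. We will find disjoint batches of source copies, one for each target position.

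**The batches.** Call copy $t$ *$j$-steady* if for every $a\in A$ there is a symbol $u^j_t(a)\in X$ with

$$\Pr[g_t(V)\ne u^j_t(a)\mid V_j=a]<\frac1{2q}.$$

Such a symbol is unique. If $t$ is not $j$-steady, let $u^j_t$ be any constant function. Let $K_j$ be the set of $t$ for which $u^j_t$ is nonconstant.

The sets $K_j$ are disjoint. Indeed, $t\in K_i\cap K_j$ with $i\ne j$ would give $\Pr[u^i_t(V_i)\ne u^j_t(V_j)]<1/q$. But for each value of $V_i$, at least one of the $q$ values of $V_j$ makes these two symbols differ.

Define $\tilde\Phi_j(a)=h_j(F(u^j(a)))$. The copies outside $K_j$ receive fixed inputs, so Bob can sample their outputs himself. The law of $\tilde\Phi_j$ is therefore freely obtainable from $P^{\otimes|K_j|}$.

**Comparing inputs.** Fix $j$. For $u,u'\in X^n$, put

$$D(u,u')=\Pr[h_j(F(u))\ne h_j(F(u'))].$$

Let $\phi(z)\in\mathbb R^B$ be the standard basis vector indexed by $h_j(z)$. Take its orthogonal Efron–Stein decomposition $\phi=\sum_T\phi_T$ with respect to $\mu^{\otimes n}$ [5, 6]. Here $\phi_T$ depends only on the coordinates in $T\subseteq\{1,\dots,n\}$ and has mean zero in each of them. The weights $\nu(T)=\|\phi_T\|^2$ sum to one.

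We have $1-D(u,u')=\langle\phi,(M_1\otimes\dots\otimes M_n)\phi\rangle$, where $M_t$ is the conditional expectation operator of the pair $(F_t(u_t),F_t(u'_t))$. Both marginals are $\mu$, so $M_t$ fixes constants and preserves the mean-zero subspace. It is the identity if $u_t=u'_t$. Otherwise it has norm at most $\rho$ on that subspace.

Cross terms between different $T$ therefore vanish. The term for $T$ equals $\nu(T)$ if $u_T=u'_T$, and otherwise has absolute value at most $\rho\,\nu(T)$. Hence

$$(1-\rho)\,\nu\{T:u_T\ne u'_T\}\ \le\ D(u,u')\ \le\ 2\,\nu\{T:u_T\ne u'_T\}.\tag{3}$$

**The batches reproduce the code.** Obtain $V'$ from $V$ by resampling every coordinate except $j$, and put $\delta_T=\Pr[g_T(V)\ne g_T(V')]$. When $F$ is good, $V$ and $V'$ produce the same $j$th output. Thus Eq. (3) gives

$$\sum_T\nu(T)\,\delta_T\le\frac{\epsilon}{1-\rho}.\tag{4}$$

We claim that

$$\Pr[g_T(V)\ne u^j_T(V_j)]\le2q^2\delta_T.\tag{5}$$

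This is trivial unless $\delta_T<1/(2q^2)$. In that case, let $\delta_{T,a}$ be the probability defining $\delta_T$, conditioned on $V_j=a$. Then $\delta_{T,a}\le q\delta_T<1/(2q)$.

The largest atom of a distribution is at least its collision probability. So, given $V_j=a$, the string $g_T(V)$ takes one value with probability at least $1-\delta_{T,a}$. Every $t\in T$ is therefore $j$-steady, and that value is $u^j_T(a)$. Averaging over $a$ proves Eq. (5).

Equations (3)–(5) give $\mathbb E\,D(g(V),u^j(V_j))\le4q^2\epsilon/(1-\rho)$. For good $F$ we have $h_j(F(g(V)))=\Phi_j(V_j)$. Summing over the $q$ values of $V_j$ yields

$$\Pr[\Phi_j\ne\tilde\Phi_j]\le\epsilon+\frac{4q^3\epsilon}{1-\rho}.$$

**The limit.** Let $\lambda$ be achievable. Average over $j$ and over the code, and group the terms by $k=|K_j|$. By Eq. (2), we obtain mixtures $\sum_kp_kQ^{(k)}$ that tend to $Q$ as $m\to\infty$, with $P^{\otimes k}\to Q^{(k)}$ and $\sum_kkp_k\le n_m/m$.

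Downward closures are compact, so along a subsequence every $p_k$ and every $Q^{(k)}$ converges. The bound on the mean makes the tails of $(p_k)$ uniformly small. The limit is thus a decomposition as in Eq. (1), and its mean is at most $\lambda$ by Fatou's lemma. Hence $C_1\le C$, and Lemma 1 gives the reverse inequality. ∎

### 3.2 Example: bit-to-bit resources

Recall $\mathsf S_b$ from Sec. 1.1. Let $\mathsf D_\theta$ be the resource for which $F(0)$ and $F(1)$ are independent bits, each equal to $1$ with probability $\theta$. In particular, $\mathsf D_{1/2}$ is uniform on the four bit-to-bit functions.

**Proposition 3.**

1. *Let $0<b<1/2$ and $b_k=\frac12\big(1-(1-2b)^k\big)$ for $k\ge0$. Then*
$$C(\mathsf S_b\to\mathsf S_{b'})=k+\frac{b'-b_k}{b_{k+1}-b_k}\qquad\text{for }b_k\le b'\le b_{k+1},$$
*and the cost is infinite for $b'\ge1/2$.*
2. *For $0<\theta<1$, the cost $C(\mathsf D_{1/2}\to\mathsf D_\theta)$ is the least $k$ such that $2^k\theta$ is an integer. It is infinite if there is no such $k$.*

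*Proof.* By Theorem 2, it suffices to compute $C_1$.

For part 1, sending the input through $k\ge1$ copies and taking the parity gives $\mathsf S_{b_k}$, while $\mathsf S_0$ is free. Mixing consecutive values of $k$ attains the stated cost.

Conversely, let $Q'=\sigma\circ\mathsf S_b^{\otimes k}\circ\tau$, and expand $\phi=(-1)^\sigma$ in the Fourier basis. Then

$$1-2L(Q')=\sum_T\hat\phi(T)^2(1-2b)^{|\{t\in T:\ \tau_t(0)\ne\tau_t(1)\}|}\ge(1-2b)^k,$$

so $L(Q')\le b_k$. The piecewise linear interpolation $\ell$ of $k\mapsto b_k$ is concave, strictly increasing and below $1/2$. Any decomposition of finite mean therefore satisfies $b'\le\sum_kp_kb_k\le\ell(\sum_kkp_k)$, which is the lower bound.

For part 2, suppose that $2^k\theta$ is an integer. Sending the input through $k$ copies and testing membership in a set of $2^k\theta$ strings gives $\mathsf D_\theta$.

Conversely, consider $\sigma\circ\mathsf D_{1/2}^{\otimes k}\circ\tau$, and condition on the outputs of the copies with $\tau_t(0)=\tau_t(1)$. This expresses it as a mixture of resources $\mathsf D_\zeta$ with $2^k\zeta$ an integer. A mixture of resources $\mathsf D_\zeta$ equals $\mathsf D_\theta$ only if $\mathbb E\zeta=\theta$ and $\mathbb E\zeta^2=\theta^2$, that is, only if $\zeta=\theta$ almost surely. So $2^k\theta$ is an integer for every $k$ with $p_k>0$. ∎

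Having many copies does permit new conversions. The resource $Q=\frac13\mathsf D_{1/4}+\frac23[\mathtt R_0]$ costs at most $2/3$ of a copy of $\mathsf D_{1/2}$. Yet $\mathsf D_{1/2}\not\to Q$, because $M_{|\gamma|,\beta}$ would rise from $1/2$ to $3/4$. We show next that, between bit-to-bit resources, every such gain wastes causal influence.

## 4 Lossless conversion

### 4.1 Waste and distance

Define the *waste* per target copy by

$$W(P\to Q)=C(P\to Q)\,L(P)-L(Q).$$

It is nonnegative by Lemma 1. A conversion is *lossless* if its waste is zero.

Let $\mathcal L_P$ be the convex hull of those resources $\sigma\circ P^{\otimes k}\circ\tau$ from $A$ to $B$, with $k\ge0$, whose value of $L$ is exactly $kL(P)$. This equality means that

$$r(\sigma\circ f\circ\tau)=r(f)\quad\text{for every }f\text{ in the support of }P^{\otimes k}.\tag{6}$$

It forces $2^k\le q$, so $\mathcal L_P$ is a polytope.

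**Theorem 4.** *Let $P$ be nonfree, and suppose that either*

*(a) $X=Y=A=B=\{0,1\}$, or*

*(b) $P$ has full support.*

*Then $W(P\to Q)=0$ if and only if $Q\in\mathcal L_P$. Moreover, there is $\kappa>0$ such that*

$$W(P\to Q)\ge\kappa\,d(Q,\mathcal L_P)\qquad\text{for all }Q.$$

*If $P$ is also signalling, there is $\kappa'<\infty$ such that $W(P\to Q)\le\kappa'\,d(Q,\mathcal L_P)$ for all $Q$. Both constants depend only on $P$, $A$ and $B$.*

For $Q\in\mathcal L_P$ we have $C_1(P\to Q)\le L(Q)/L(P)$, so the waste vanishes by Lemma 1. The lower bound is proved in Sec. 4.3, except for bit-to-bit sources supported on at most two functions, which are treated in Appendix A. The upper bound is proved in Appendix B.

### 4.2 The three monotones and reversibility

**Corollary 5.** *For nonfree bit-to-bit resources $P$ and $Q$, we have $C(P\to Q)=M_\beta(Q)/M_\beta(P)$ if and only if none of $M_\beta$, $M_{|\alpha|}$ and $M_{|\gamma|,\beta}$ is larger on $Q$ than on $P$. In every other case the cost is strictly greater.*

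*Proof.* In case (a), the generators of $\mathcal L_P$ with $k=0$ are $[\mathtt R_0]$ and $[\mathtt R_1]$. Those with $k=1$ have $\sigma$ and $\tau$ bijective, and there are none with $k\ge2$. So $\mathcal L_P$ is the single-copy polytope of Sec. 2.1, and Theorem 4 applies. ∎

**Corollary 6.** *Let $P$ and $Q$ be nonfree, and either both bit-to-bit or both of full support. Then $C(P\to Q)\,C(Q\to P)=1$ if and only if $P\to Q$ and $Q\to P$.*

*Proof.* By Lemma 1, the product is at least one, with equality exactly when both conversions are lossless. If $P\to Q$ and $Q\to P$, both costs are at most one, so equality holds.

Conversely, equality gives $Q\in\mathcal L_P$ and $P\in\mathcal L_Q$. Let $r_{\max}(P)>0$ be the maximum of $r$ on the support of $P$. By Eq. (6), a $k$-copy generator that occurs with positive weight in $Q$ satisfies $k\,r_{\max}(P)\le r_{\max}(Q)$. Some such generator has $k\ge1$, because $Q$ is nonfree. The same holds with $P$ and $Q$ exchanged, so $r_{\max}(P)=r_{\max}(Q)$. Thus only $k\le1$ occurs, in either direction. ∎

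### 4.3 Proof of the lower bound

Fix a code. We write $c$ for positive constants that depend only on $P$, $A$ and $B$, and may change from line to line. Let $p_*$ be the smallest nonzero probability in $P$.

In this section, $K_j$ denotes the set of copies $t$ for which $g_t(v)$ is a nonconstant function of $v_j$ alone. Let $N$ be the set of copies that lie in no $K_j$. We show that each copy in $N$ wastes a constant amount, and that a code with small $N$ and small waste produces targets close to $\mathcal L_P$.

Say that $(j,a)$ *forces* $t$ to $u$ if $g_t(v)=u$ for every $v\in A^m$ with $v_j=a$. If $(i,a)$ and $(j,a')$ both force $t$ and $i\ne j$, they force it to the same symbol, since one word satisfies both conditions.

**Lemma 7.** *Suppose that $F$ and $F'$ are good and differ only in the value $F_t(u)$. If $\Phi_j(a)\ne\Phi'_j(a)$, then $(j,a)$ forces $t$ to $u$.*

*Proof.* Every $v$ with $v_j=a$ has $\Phi(v)\ne\Phi'(v)$. Hence $F(g(v))\ne F'(g(v))$, and so $g_t(v)=u$. ∎

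Write $F_{-t}$ for the copies other than $t$. Call $F_{-t}$ *safe* if $F$ is good for every choice of $F_t$ in the support of $P$. It fails to be safe with probability at most $\epsilon/p_*$.

We probe the code with a random input $V$. Given $F$, draw the $V_j$ independently, by choosing a uniform element of $\operatorname{Im}\Phi_j$ and then a uniform preimage of it. Put

$$U=g(V),\qquad Z=F(U),\qquad O=h(Z).$$

Then $\Pr[V_j=a\mid F]\ge q^{-2}$ for every $a$. For good $F$, the output $O$ is uniform on $\operatorname{Im}\Phi$, so $H(O|F)\ge\sum_jL(Q_j)$. In case (a), $V$ is uniform and independent of $F$.

For each $t$, let $\Theta_t$ be a function of $F_t$, to be chosen later. Define

$$\eta_t=H(Z_t\mid V,O,F_{-t},\Theta_t),\qquad \Delta_t=L(P)-H(Z_t|\Theta_t)+\eta_t.$$

Since $\Theta$ is a function of $F$ and $O$ is a function of $Z$,

$$H(O|F)\le H(O|\Theta)=H(Z|\Theta)-\sum_tH(Z_t\mid Z_1,\dots,Z_{t-1},O,\Theta).$$

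The $t$th term of the sum is at least $\eta_t$, because $Z_{t'}$ and $\Theta_{t'}$ are functions of $(V,F_{-t})$ for $t'\ne t$. Therefore

$$w\ \ge\ nL(P)-H(Z|\Theta)+\sum_t\eta_t\ \ge\ \sum_t\Delta_t.\tag{7}$$

Note that $\Delta_t$ does not depend on the choice of $\Theta_{t'}$ for $t'\ne t$. The choice $\Theta_t=F_t$ always gives $\Delta_t\ge0$. Our other choice is to *merge* two functions $f^0$ and $f^1$, meaning that $\Theta_t$ reveals $F_t$ except that it does not distinguish these two.

**Lemma 8.** *In case (a), suppose that $f^0$ and $f^1$ lie in the support of $P$ and differ exactly at the input $u$. If no pair forces $t$ to $u$, then merging them gives $\Delta_t\ge c-\epsilon/p_*$.*

*Proof.* One of the two functions is a bijection and the other is constant. Let $\mathcal E$ be the event $F_t\in\{f^0,f^1\}$, and let $p$ be its probability. Let $z\in(0,1)$ be the probability of the bijection given $\mathcal E$. Then

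$$H(Z_t|\Theta_t)\le L(P)-pz+p\,H(Z_t|\mathcal E).$$

If $F_{-t}$ is safe and $\mathcal E$ occurs, Lemma 7 shows that $O$ is determined by $(V,F_{-t})$. Since $V$, $F_{-t}$ and $F_t$ are independent,

$$\eta_t\ge(1-\epsilon/p_*)\,p\,H(Z_t|U_t,\mathcal E).$$

Hence $\Delta_t\ge p\,\big(z-I(U_t;Z_t|\mathcal E)\big)-\epsilon/p_*$.

For any law of $U_t$, the chain rule gives

$$I(U_t;Z_t|\mathcal E)=zH(U_t)-I(U_t;F_t|Z_t,\mathcal E).$$

The first term is below $z$ unless $U_t$ is uniform. If $U_t$ is uniform, the subtracted term is positive: when $Z_t$ equals the constant's value, the bijection determines $U_t$ whereas the constant leaves it uniform. By compactness, the maximum over all laws of $U_t$ is strictly below $z$. ∎

For the rest of this section, assume case (b), or case (a) with at least three functions in the support of $P$.

**Lemma 9.** $|N|\le c\,(w+\epsilon n)$.

*Proof.* By Eq. (7), it suffices to choose $\Theta_t$ with $\Delta_t\ge c-2\epsilon/p_*$ for each $t\in N$.

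In case (a), a copy that is forced to both symbols must be forced by $(j,0)$ and $(j,1)$ for a single $j$, and so lies in $K_j$. For $t\in N$ there is therefore a symbol $u$ to which $t$ is never forced. The four bit-to-bit functions split into two pairs that differ exactly at $u$. The support contains one of these pairs, so Lemma 8 applies.

In case (b), fix $s\ge2$ so large that any $X$-valued variable with an atom of mass at least $1-(1-q^{-2})^s$ has entropy at most $L(P)/2$. Let $S_t$ be the set of $j$ such that some $(j,a)$ forces $t$.

Suppose first that $g_t$ is constant or that $|S_t|\ge s$. In the latter case, pick one forcing pair for each $j\in S_t$. These pairs all force the same symbol $u$, so $\Pr[U_t\ne u]\le(1-q^{-2})^s$. In both cases $H(Z_t|F_t)\le H(U_t)\le L(P)/2$. The choice $\Theta_t=F_t$ gives $\Delta_t\ge L(P)/2$.

Now suppose that $g_t$ is nonconstant and $|S_t|<s$. Since $t\in N$, every $j\in S_t$ has a value $a_j$ such that $(j,a_j)$ does not force $t$. Put

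$$\Omega=\{v\in A^m:\ v_j=a_j\text{ for all }j\in S_t\}.$$

Merge two functions $f^0,f^1$ that have the same two-element image and disagree at every input. Then $\Theta_t$ determines $\operatorname{Im}F_t$, so $H(Z_t|\Theta_t)\le L(P)$ and $\Delta_t\ge\eta_t$.

Fix a safe $F_{-t}$, and change $f^0$ into $f^1$ one value at a time. By full support, $F$ is good at every step. By Lemma 7, $\Phi_j(a)$ stays the same unless $(j,a)$ forces $t$. Thus $f^0$ and $f^1$ give the same $\Phi_j$ for $j\notin S_t$, and the same output $O$ for each input in $\Omega$.

In particular, $\pi(v)=\prod_{j\notin S_t}\Pr[V_j=v_j|F]$ is the same for both functions, and $\sum_{v\in\Omega}\pi(v)=1$. For $v\in\Omega$, each of the two events $\{F_t=f^i,\,V=v\}$ has probability at least $p_*q^{-2s}\pi(v)$ given $F_{-t}$. These events give the same value of $(V,O,\Theta_t)$ and different values of $Z_t$.

The binary entropy satisfies $(x+y)H_2\big(\frac{x}{x+y}\big)\ge2\min\{x,y\}$. Summing over $v\in\Omega$ and over safe $F_{-t}$ gives $\eta_t\ge2p_*q^{-2s}(1-\epsilon/p_*)$. ∎

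**Lemma 10.** $\sum_jd(Q_j,\mathcal L_P)\le c\,(w+|N|+\epsilon m)$.

*Proof.* Write $g_{K_j}(v)=\tau_j(v_j)$ and $G_j=F_{K_j}\circ\tau_j$. Let $J$ be the random set of positions $j$ for which there are $a,a'$ with

$$G_j(a)=G_j(a')\quad\text{and}\quad\Phi_j(a)\ne\Phi_j(a').$$

This set is empty unless $F$ is good. Choose between the two witnesses in each position of $J$, and hold the other positions fixed. This gives $2^{|J|}$ words with distinct images under $\Phi$. Their images under $F\circ g$ agree outside $N$, so $|J|\le|N|\log|Y|$.

Put $\Lambda_j=r(F_{K_j})-r(\Phi_j)$. Then $\mathbb E\sum_j\Lambda_j\le w$, and always $\Lambda_j\ge-\log q$. For $j\notin J$, the function $\Phi_j$ factors through $G_j$, so $\Lambda_j$ is either zero or at least $\log(1+1/q)$.

Call $j$ *regular* if $F$ is good, $j\notin J$ and $\Lambda_j=0$. Let $e_j$ be the probability that $j$ is not regular. The preceding bounds give

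$$\sum_je_j\le\epsilon m+\mathbb E|J|+\frac{w+\mathbb E|J|\log q}{\log(1+1/q)}\le c\,(w+|N|+\epsilon m).$$

It remains to show that $d(Q_j,\mathcal L_P)\le c\,e_j$.

Choose $k_0$ such that, for all $k>k_0$, a sample of $P^{\otimes k}$ has image size above $q$ with probability at least $1/2$. If $|K_j|>k_0$, then $e_j\ge1/2$ and the claim is immediate.

Otherwise, condition on the copies outside $K_j$. Except with probability at most $e_jp_*^{-k_0}$, position $j$ is then regular for *every* value $f$ of $F_{K_j}$ in the support. We show that in this event the conditional law of $\Phi_j$ is a generator of $\mathcal L_P$. The claim follows by convexity.

Fixing the inputs in the other positions gives

$$\Phi_j(a)=\sigma_a\big(f(\tau_j(a))\big)$$

for maps $\sigma_a:Y^{K_j}\to B$ that do not depend on $f$. If the constant function with value $y$ is in the support, then $j\notin J$ shows that $\sigma_a(y)$ does not depend on $a$. So if $P$ supports every constant function, or if $K_j$ is empty, all the $\sigma_a$ equal one map $\sigma$. Then $\Phi_j=\sigma\circ f\circ\tau_j$, and $\Lambda_j=0$ is condition (6).

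The only other possibility is case (a) with support $\{\mathtt I,\mathtt F,\mathtt R_y\}$ and $K_j$ nonempty. Taking $f$ bijective in $\Lambda_j=0$ shows that $|K_j|=1$, so $\tau_j$ is a bijection. Let $\sigma$ be the bijection with $\sigma(y)=\sigma_0(y)=\sigma_1(y)$. For $f=\mathtt R_y$ we have $\Phi_j=\sigma\circ f\circ\tau_j$. For bijective $f$, both sides are bijections of $\{0,1\}$ that agree at $(f\circ\tau_j)^{-1}(y)$, so they are equal. Condition (6) follows as before. ∎

Lemmas 9 and 10 give $\sum_jd(Q_j,\mathcal L_P)\le c\,(w+\epsilon(n+m))$. Distance to a convex set is a convex function, so averaging with Eq. (2) yields

$$d(\bar Q,\mathcal L_P)\le c\,\Big(\frac nmL(P)-L(\bar Q)+\delta\,\frac{n+m}m\Big).$$

In the limit, every achievable ratio $\lambda$ satisfies $d(Q,\mathcal L_P)\le c\,(\lambda L(P)-L(Q))$. This is the lower bound of Theorem 4 in the cases considered here. ∎

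### 4.4 A counterexample beyond the bit-to-bit scenario

No support condition is needed for bits. Some condition is needed as soon as the output takes three values.

**Proposition 11.** *Let $\iota:\{0,1\}\to\{0,1,2\}$ be the inclusion, and let $\mathsf E=\frac12[\iota]+\frac12[\mathtt R_2]$. Then $C(\mathsf E\to[\mathtt I])=2$ and $C([\mathtt I]\to\mathsf E)=1/2$, although $\mathsf E\not\to[\mathtt I]$.*

*Proof.* Since $L(\mathsf E)=1/2$, single-copy conversion is impossible, and Lemma 1 gives both lower bounds. Using $[\mathtt I]$ with probability $1/2$ gives $C_1([\mathtt I]\to\mathsf E)\le1/2$.

In the other direction, use a random linear erasure code [7]. Encode with a uniformly random binary $n\times m$ matrix, where $n=\lceil(2+\xi)m\rceil$ and $\xi>0$. With probability tending to one, the rows that are not reset have rank $m$. Bob sees which rows these are, so he then decodes every input correctly. ∎

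## 5 Discussion

### 5.1 The relation to Shannon theory

Channel coding and the reverse Shannon theorem [2, 3] give reversible interconversion of stochastic maps at the ratio of their capacities. Oufkir and Berta [8] recently determined the second-order correction under non-signalling assistance. Those results require the output distribution to be approximately correct for each input separately.

In the theory of Ref. [1], the outputs for different inputs must also be correctly related. In particular, the function actually implemented must nearly always be a product of its $m$ components. Lemma 7 shows how restrictive this is. If the noise in a source copy is to affect the implemented function, some value of a single target input must determine what is sent into that copy.

Asymptotic irreversibility is familiar from mixed-state entanglement [9], and conversion rates in general resource theories are treated in Ref. [10]. Corollary 6 shows that, in this classical theory, irreversibility holds between all inequivalent nonfree resources of full support.

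### 5.2 Connection with secure non-interactive simulation

The closest precedent we know for Theorem 2 is due to Khorasgani, Maji and Nguyen [11]. They use Fourier analysis to show that secure non-interactive conversion between binary symmetric sources requires the target correlation to be a $k$th power of the source correlation. Under perfect security the optimal rate is $1/k$. The same powers appear as the corners in Proposition 3.

The problem here has no privacy requirement, and it allows shared randomness and an arbitrary encoder. The main task in Theorem 2 is to extract disjoint batches from that encoder. Equation (3) itself is an application of the standard tensorization of maximal correlation [4, 6].

## 6 Conclusions

The three monotones of Ref. [1] keep an exact meaning in the many-copy limit: they decide which nonfree bit-to-bit resources can be converted into which without loss of causal influence. Block coding adds no lossless conversion to this list. For signalling bit-to-bit sources, and signalling sources of full support, the loss is determined up to source-dependent constants. For noisy non-signalling sources, the cost is exactly the uncoded cost.

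We have not determined the exact cost for a signalling source and a target outside $\mathcal L_P$. It also remains open whether the lower bounds persist at every fixed error below one, and exactly which supports on larger alphabets satisfy Theorem 4.

## Appendix A. The lower bound for bit-to-bit sources supported on at most two functions

Write $\beta=L(P)$. We use the notation of Sec. 4.3, in which $V$ is now uniform and independent of $F$. Since $P$ is nonfree, there are two cases.

**One bijection and one constant.** By the description in Sec. 2.1, $\mathcal L_P=\{Q:L(Q)\le\beta\}$. The two supported functions differ at exactly one input $u$. To every copy that is never forced to $u$, apply Lemma 8.

For each remaining copy $t$, take $\Theta_t=F_t$, and assign $t$ to one position $j$ such that some $(j,a)$ forces $t$ to $u$. Split the copies assigned to each position into pairs. At most $m$ copies are left over in total.

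Consider a pair $\{t,t'\}$. If both are forced by the same value of $v_j$, then $(U_t,U_{t'})=(u,u)$ with probability at least $1/2$. If they are forced by different values, then $(1-u,1-u)$ never occurs. In both cases $H(U_t,U_{t'})\le1+\frac12\log3<\frac95$. Hence

$$H(Z_t,Z_{t'}\mid F_t,F_{t'})\le2\beta(1-\beta)+\tfrac95\beta^2=2\beta-\tfrac15\beta^2.$$

Use the first inequality of Eq. (7), and bound $H(Z|\Theta)$ by subadditivity over the pairs and the single copies. This gives

$$w\ge c\,(n-m)-\epsilon n/p_*.$$

By Eq. (2) and Lemma 1, every achievable ratio satisfies

$$\lambda\beta-L(Q)\ge c\,(\lambda-1)\ge c\,\big(L(Q)/\beta-1\big).$$

If $L(Q)>\beta$, mixing in $[\mathtt R_0]$ with weight $1-\beta/L(Q)$ moves $Q$ into $\mathcal L_P$. So $d(Q,\mathcal L_P)\le1-\beta/L(Q)\le L(Q)/\beta-1$, as required.

**Bijections only.** Now $\beta=1$. Let $\operatorname{ace}(Q)=|Q(\mathtt I)-Q(\mathtt F)|$ be the magnitude of the average causal effect. Then

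$$\mathcal L_P=\{Q:\ \operatorname{ace}(Q)\le\operatorname{ace}(P)\,L(Q)\}.$$

The function $\psi(s)=1-H_2\big(\frac{1-s}2\big)$ is convex and strictly increasing on $[0,1]$, with $\psi(0)=0$. The source induces a binary symmetric channel of capacity $\psi(\operatorname{ace}(P))$.

Let $S$ be the set of $j$ for which $Q_j$ is nonfree. For $j\in S$, some good $F$ makes $\Phi_j$ bijective, so $g(v)$ determines $v_j$. Hence $|S|\le n$.

Put $s_j=|\mathbb E(-1)^{V_j+O_j}|$, so that $s_j\ge\operatorname{ace}(Q_j)-\epsilon$. Fano's inequality, independence of the $V_j$ and the capacity bound give

$$\sum_{j\in S}\psi(s_j)\le\sum_jI(V_j;O_j)\le I(V;Z)\le n\,\psi(\operatorname{ace}(P)).$$

Pad the list $(s_j)_{j\in S}$ with zeros to length $n$. Jensen's inequality then gives $\sum_{j\in S}s_j\le n\operatorname{ace}(P)$, and so

$$\sum_j\operatorname{ace}(Q_j)\le n\,(\operatorname{ace}(P)+\epsilon).$$

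Since $\operatorname{ace}$ is convex, Eq. (2) shows that every achievable ratio satisfies $\operatorname{ace}(Q)\le\lambda\operatorname{ace}(P)$. Using $\lambda\ge L(Q)$, we obtain

$$\operatorname{ace}(Q)-\operatorname{ace}(P)L(Q)\le\operatorname{ace}(P)\,(\lambda-L(Q))\le\lambda-L(Q).$$

If the left side is positive, moving half that much probability between $\mathtt I$ and $\mathtt F$ puts $Q$ in $\mathcal L_P$. Therefore $W(P\to Q)\ge2\,d(Q,\mathcal L_P)$. ∎

## Appendix B. The upper bound in Theorem 4

Let $P$ be signalling. We first show that it yields the identity function at a positive rate, with all inputs decoded correctly at once.

Choose $x,x',y$ with $\Pr[F(x)=y]-\Pr[F(x')=y]=\theta>0$. Fix $R>0$ with $R<1-H_2(1/4)$ and $R<\theta^2/16$. For large $n$, the greedy Gilbert–Varshamov construction gives $\lceil2^{Rn}\rceil$ words in $\{x,x'\}^n$ at pairwise Hamming distance at least $n/4$.

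To test one word against another, look at the $D$ positions where they differ. Count those where the first word has $x$ and the output is $y$, together with those where it has $x'$ and the output is not $y$. The means of this count under the two words differ by $\theta D$. By Hoeffding's inequality, a threshold at the midpoint errs with probability at most $e^{-\theta^2D/2}\le e^{-\theta^2n/8}$.

Decode to the word that wins all its tests, and arbitrarily if there is none. By a union bound over ordered pairs, the probability that any word is decoded incorrectly is at most $\lceil2^{Rn}\rceil^2e^{-\theta^2n/8}$, which tends to zero.

Now let $s=s(Q)$ be the least number in $[0,1]$ such that $Q=(1-s)Q'+sQ''$ for some $Q'\in\mathcal L_P$ and some resource $Q''$. Mark each target position independently with probability $s$. In the unmarked positions, make $Q'$ as in Lemma 1. Send the inputs of the marked positions through the code above, and let Bob apply independent samples of $Q''$ to them. By the law of large numbers,

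$$C(P\to Q)\le(1-s)\frac{L(Q')}{L(P)}+s\,\frac{\log q}{R}.$$

Since $(1-s)L(Q')\le L(Q)$, it follows that $W(P\to Q)\le s(Q)\,L(P)\log q/R$.

Finally, let $\mathcal D$ be the simplex of all resources from $A$ to $B$. The graph of $s$ is the lower boundary of the polytope $\operatorname{conv}\big((\mathcal L_P\times\{0\})\cup(\mathcal D\times\{1\})\big)$. So $s$ is a maximum of finitely many affine functions and is Lipschitz. It vanishes on $\mathcal L_P$, hence $s(Q)\le c\,d(Q,\mathcal L_P)$. ∎
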